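# Beyond AdaSGD: Which per-parameter learning rates generalize?

Claude

*Autonomous unpublished manuscript*

## Abstract

AdaSGD replaces Adam's per-parameter learning rates with one global rate, on the premise that this preserves the generalization of SGD. We determine how far a method may depart from a global rate, for full-batch training on smooth convex losses. To every schedule of block-wise learning rates we attach a number, its amplification, and compute it exactly by comparison with a single global rate. We prove that amplification governs worst-case sample complexity from above and from below: one is polynomial if and only if the other is. As a consequence, every periodic schedule with non-constant ratios between its rates needs stretched-exponentially many samples. A transition to SGD that keeps the log-rates within $\delta_t$ of each other is safe, for a fixed number of blocks, exactly when $\sum_{t<T}\delta_t^2=O(\log T)$. Finally, AdaSGD itself can overfit once its learning rate is split in two, even if the two rates never differ by more than one percent.

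## 1 Introduction

Adam (Kingma & Ba, 2015) gives each parameter its own learning rate, and it sometimes generalizes worse than SGD (Wilson et al., 2017). One remedy is to move from Adam to SGD during training (Keskar & Socher, 2017; Luo et al., 2019). Wang & Wiens (2020) proposed another, AdaSGD, which adapts only a global rate. Using least squares and experiments, they argued that per-parameter adaptation is what costs Adam its stability and implicit regularization. They also questioned whether transitions are needed.

Their comparison involves two extremes, while layer-wise rates, clipped rates and gradual transitions all lie in between. We ask which of these methods generalize, and we give a necessary and sufficient condition. Our contributions are as follows.

- We show that worst-case instability **always** turns into overfitting. For every schedule, the sample complexity is controlled from both sides by the amplification.
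- We compute the amplification **exactly**, for any number of blocks. For a fixed number of blocks, its logarithm is comparable to the total-variation denoising energy of the log-ratios of the rates.
- We find the **threshold for transitional methods**. The spread of the rates must close like $t^{-1/2}$ or faster. This holds even when the rates depend arbitrarily on the data.
- We prove that **two learning rates suffice to break AdaSGD**, with momentum and at all small step sizes.

Section 2 gives background and Section 3 states the characterization. Section 4 draws lessons for schedules and transitions, and Section 5 returns to AdaSGD. Proofs are in the **Appendix**.

## 2 Preliminaries and Background

**Problem setup.** The parameter $\theta\in\mathbb R^d$ is divided into $k$ blocks of arbitrary, possibly zero, dimension. A *problem* is a distribution over examples $z$ together with a loss $\ell(\theta;z)$ that is convex, 1-Lipschitz and 1-smooth in $\theta$. In place of a bounded domain, we require $\ell(\theta;z)>\ell(0;z)$ whenever $\|\theta\|>1$. Let $L$ be the population loss and $L_S$ the average loss on $n$ i.i.d. examples. The excess risk is $\mathcal E(\theta)=L(\theta)-\min L$.

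**Optimization algorithms.** Fix $\kappa>1$. A *schedule* assigns a rate $\eta_t^b\in[1/\kappa,1]$ to each block $b$ and step $t\ge0$. Let $P_t$ be the diagonal matrix that multiplies block $b$ by $\eta_t^b$. The iterates are
$$\theta_0=0,\qquad \theta_{t+1}=\theta_t-P_t\nabla L_S(\theta_t).$$
A global rate is the case $k=1$, and per-parameter rates are the case $k=d$. The positive constants $c,C$ depend only on $\kappa$ and may change between appearances.

*Block-wise AdaSGD* applies the rule of Wang & Wiens separately in each block, starting from $\theta_1=0$. In a block of dimension $d_b$ with gradient $g_t$, and with $m_0=0$, $\nu_0=0$, it sets
$$m_t=\beta_1m_{t-1}+g_t,\qquad \nu_t=\beta_2\nu_{t-1}+(1-\beta_2)\|g_t\|^2,\qquad \theta^b_{t+1}=\theta^b_t-\eta\sqrt{\frac{1-\beta_2^t}{\nu_t/d_b}}\;m_t .$$
Xie et al. (2024) study the convergence of such block-wise methods.

**Sample complexity.** For a family $\mathcal S$ of schedules, let $N_{\mathcal S}(\varepsilon)$ be the least $n$ for which some $t$ satisfies
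$$\mathbb E\,\sup_{\eta\in\mathcal S}\mathcal E(\theta_t)\le\varepsilon\quad\text{on every problem.}$$
The supremum is inside the expectation. Upper bounds therefore apply to every adaptive rule whose realized rates lie in $\mathcal S$.

**Generalization performance.** Suppose that replacing one example changes the loss of the output by at most $\Delta$ at every test point. Then the expected generalization gap is at most $\Delta$ (Bousquet & Elisseeff, 2002). Hardt et al. (2016) used this for a prescribed global rate. Nguyen et al. (2022) and Vary et al. (2026) study the stability of adaptive and preconditioned methods. Attia & Koren (2021) showed, through products of matrices with varying Hessians, that Nesterov's method is exponentially unstable.

Worst-case instability need not imply high risk, and the general converse of Shalev-Shwartz et al. (2010) concerns stability on average. **We prove a converse for worst-case stability that holds schedule by schedule.**

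**Related techniques.** Our hard problems use the nearly orthogonal bad directions of Feldman (2016). They also record the sample in the iterate and then interpolate a convex function, as Livni (2024) does for non-smooth losses; see also Schliserman et al. (2024). The smooth interpolation step follows Taylor et al. (2017). Gram matrices and multipliers are standard tools of worst-case analysis (Drori & Teboulle, 2014; Lessard et al., 2016).

**Transitional methods.** Swats (Keskar & Socher, 2017) switches once from Adam to SGD. AdaBound (Luo et al., 2019) clips all rates to an interval whose relative width decays like $1/t$. **We determine which clipping envelopes guarantee polynomial sample complexity.**

## 3 Proposed measure – amplification

Consider two runs on the same 1-smooth convex function. The difference $\zeta_t$ of their iterates and the difference $h_t$ of their gradients satisfy
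$$\zeta_{t+1}=\zeta_t-P_th_t,\qquad \|h_t\|^2\le\langle h_t,\zeta_t\rangle. \tag{1}$$
Let $A_{s,t}$ be the supremum of $\|\zeta_t\|/\|\zeta_s\|$ over all sequences obeying (1), in blocks of any dimension. The **amplification** is
$$\Lambda_T=\max_{0\le s\le t\le T}A_{s,t}.$$
For a family $\mathcal S$, we take the supremum over its members. Since $\|h_t\|\le\|\zeta_t\|$, we have $1\le A_{s,t}\le2^{t-s}$.

**Theorem 3.1 (Amplification determines sample complexity).** *Let $\mathcal S$ be any family of schedules and let $T\ge1$.*

*(a) We have $N_{\mathcal S}(C/T)\le\lceil kT^6\Lambda_T^2\rceil$. For a single schedule, $N_{\mathcal S}(C/T)\le\lceil T^2\Lambda_T\rceil$.*

*(b) If $n\le c\Lambda_T$, there are a fixed schedule in $\mathcal S$ and a problem of dimension $O(kn^2)$ such that, with probability at least $0.99$,*
$$\mathcal E(\theta_t)\ge 2c\,T^{-3}\qquad\text{for all }t\ge0 .$$
*In particular, $N_{\mathcal S}(cT^{-3})>c\Lambda_T$.*

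**Corollary 3.1.1.** *For a given $k$, $N_{\mathcal S}(\varepsilon)$ is polynomially bounded in $1/\varepsilon$ if and only if $\Lambda_T$ is polynomially bounded in $T$.*

The lower bound covers all iterates at once, so early stopping does not help. The failure is purely statistical: every schedule reaches training suboptimality $8\kappa/t$ after $t$ steps. We next compute the amplification.

**Theorem 3.2 (Amplification is the distance to a global rate).** *Given scalars $\lambda_s,\dots,\lambda_{T-1}$, set $w_T^b=1$ and*
$$w_t^b=w_{t+1}^b+\frac{(\lambda_t-\eta_t^bw_{t+1}^b)^2}{2\lambda_t-(\eta_t^b)^2w_{t+1}^b}. \tag{2}$$
*Then*
$$A_{s,T}^2=\min_{\lambda}\ \max_b\ w_s^b ,$$
*where the minimum is over the sequences $\lambda$ that keep every denominator positive.*

The blocks interact only through the one sequence $\lambda$, which acts as a global learning rate. Put $r_t^b=1/w_t^b$ and $x_t^b=\eta_t^bw_{t+1}^b/\lambda_t$. Then (2) reads
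$$\eta_t^b=\lambda_t\cdot r_{t+1}^b\cdot x_t^b,\qquad \frac{r_{t+1}^b}{r_t^b}=1+\frac{\eta_t^b(1-x_t^b)^2}{x_t^b(2-\eta_t^bx_t^b)}. \tag{3}$$
Thus a schedule factors into a global rate, a nondecreasing factor for each block, and a jitter $x$. Any jitter forces the nondecreasing factor to grow. **A schedule has polynomial sample complexity exactly when, on all windows within $[0,T]$, this growth can be kept polynomial in $T$.** A global rate needs no growth at all.

There is a more familiar way to read the formula. For $y\in\mathbb R^k$ write $|y|_\circ=\max_by^b-\min_by^b$, a seminorm that ignores global changes. Define
$$J_T=\inf_{y_0,\dots,y_{T-1}\in\mathbb R^k}\ \sum_{t=1}^{T-1}|y_t-y_{t-1}|_\circ+\sum_{t=0}^{T-1}|\log\eta_t-y_t|_\circ^2 .$$
For $k=2$ this is the denoising energy of Rudin et al. (1992), applied to the signal $\log(\eta_t^1/\eta_t^2)$.

**Theorem 3.3 (Trends cost their variation, and jitter costs its square).** *Every schedule satisfies*
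$$\frac{J_T}{50\kappa k}\le\log\Lambda_T\le9J_T+1+\log\kappa .$$
*If every rate is nondecreasing in $t$, then $\Lambda_T\le\sqrt\kappa$.*

## 4 Lessons from the characterization

Let $\Delta_t=|\log\eta_t-\log\eta_{t-1}|_\circ\le2\log\kappa$. We will use
$$c\sum_{t=1}^{T-1}\Delta_t^2\ \le\ J_T\ \le\ \min\Big\{\sum_{t=1}^{T-1}\Delta_t,\ \sum_{t=0}^{T-1}|\log\eta_t|_\circ^2\Big\}. \tag{4}$$
The upper bounds come from the choices $y=\log\eta$ and $y=0$. For the lower bound, one of $|y_t-y_{t-1}|_\circ$, $|\log\eta_t-y_t|_\circ$ and $|\log\eta_{t-1}-y_{t-1}|_\circ$ is at least $\Delta_t/3$. **Table 1** summarizes the consequences.

| Learning rates | Sample complexity for fixed $k$ |
|---|---|
| Global, or nondecreasing in every block | polynomial |
| Ratios change $O(\log T)$ times in $T$ steps | polynomial |
| Arbitrary with spread $O(t^{-1/2})$ | polynomial |
| Arbitrary with spread of order $t^{-\alpha}$, $0\le\alpha<1/2$ | $\exp(\varepsilon^{-\Theta(1)})$ |
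| Any periodic schedule with non-constant ratios | $\exp(\varepsilon^{-\Theta(1)})$ |

*Table 1. Which departures from a global rate are safe.*

### 4.1 When one rate has an edge over several

**Corollary 4.1 (Periodic ratios are never safe).** *Suppose a schedule is periodic and some ratio $\eta_t^b/\eta_t^{b'}$ is not constant. Then, for small $\varepsilon$,*
$$\exp(c'\varepsilon^{-1/3})\le N(\varepsilon)\le\exp(C/\varepsilon),$$
*where $c'>0$ depends on the schedule.*

**Justification:** Some positive value of $\Delta_t$ recurs in every period, so $J_T$ grows linearly by (4). Now apply Theorems 3.3 and 3.1, together with $\Lambda_T\le2^T$. ∎

A cyclical global rate is therefore harmless. Applying the same cycle to two layers with a phase shift can destroy every polynomial guarantee, however small the cycle's amplitude.

The factor $k$ in Theorem 3.3 cannot be removed. If $k\ge2$ rates each rise once from $1/\kappa$ to $1$, at different times, then $J_T\ge ck$ for large $T$, while $\Lambda_T\le\sqrt\kappa$. With many blocks, one needs the exact formula (2).

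### 4.2 When a transition closes the gap

**Theorem 4.2 (How fast one must move to SGD).** *Let $k\ge2$ and $0\le\delta_t\le\log\kappa$. Let $\mathcal S$ consist of all schedules with $|\log\eta_t|_\circ\le\delta_t$ for every $t$, and put $E_T=\sum_{t<T}\delta_t^2$. For $T\ge2$,*
$$N_{\mathcal S}(C/T)\le CkT^6e^{CE_T},\qquad N_{\mathcal S}(cT^{-3})\ge ce^{cE_T}.$$
*Moreover, $N_{\mathcal S}(\varepsilon)\ge ck$ whenever $\varepsilon<c\delta_0^2$.*

For a fixed number of blocks, an envelope is thus safe if and only if $E_T=O(\log T)$. An envelope decaying like AdaBound's meets this condition. The last claim shows what an envelope cannot do. With one data-dependent rate per parameter, the first step alone can force the sample size to grow with $d$, however quickly the transition follows.

## 5 Reopening the gap with AdaSGD

The lower bounds so far concern a prescribed schedule or the worst member of a family. An adaptive rule might avoid the bad schedules by itself. The rule of AdaSGD does not.

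**Theorem 5.1 (Splitting AdaSGD's rate in two causes overfitting).** *For every $\kappa>1$ and all large $n$, there is a problem with two blocks of equal dimension $O(n^2)$ that has the following property. Fix $\beta_1,\beta_2\in[0,1)$ with $\beta_1^2<\beta_2$, and any tolerance $\varepsilon>0$. For all sufficiently small $\eta$, with probability at least $0.99$, two-block AdaSGD has an iterate $\theta_{t_*}$ such that:*

1. *its training suboptimality is at most $\varepsilon$, but $\mathcal E(\theta_{t_*})\ge c$;*
2. *$\mathcal E(\theta_t)\ge c/\log^2n$ for every $t\le t_*$;*
3. *up to step $t_*$, both rates are below $1$ and within a factor $\kappa$ of each other.*

*On the same problem, one-block AdaSGD with sufficiently small $\eta$ has $\mathbb E\inf_t\mathcal E(\theta_t)\le3/\sqrt n$.*

By item 3, the failure is not caused by a large step or by a badly conditioned preconditioner. It comes from $O(\log n)$ small swings in the ratio of the two rates.

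## 6 Conclusion

We characterized the block-wise learning-rate schedules that generalize at a polynomial rate on smooth convex losses. The answer supports the distinction drawn by Wang & Wiens. Changes shared by all parameters cause no amplification, whereas changes in the ratios have an exactly computable cost, and a hard problem can always make the learner pay it.

The study has limitations. All results are worst-case and full-batch, and Sections 3 and 4 assume bounded ratios and no momentum. Theorem 3.1 uses accuracy $T^{-1}$ in one direction and $T^{-3}$ in the other, so it identifies the sample complexity only up to a polynomial change in $\varepsilon$. Among specific adaptive rules, we prove a lower bound only for two-block AdaSGD.

## Appendix: Theoretical properties

### A Theorem 3.1(a) (Upper bounds)

*Proof.* **Optimization.** Each step decreases $L_S$ by at least $\|\nabla L_S(\theta_t)\|^2/(2\kappa)$. Hence the iterates lie in the unit ball, as do the minimizers. The suboptimality $R_t$ is therefore at most $2\|\nabla L_S(\theta_t)\|$, so $R_{t+1}\le R_t-R_t^2/(8\kappa)$ and $R_T\le8\kappa/T$. The same holds for a run on $L$.

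**Perturbations.** Let $x_0=0$ and $x_{t+1}=x_t-P_t(\nabla L_S(x_t)+\rho_t)$. We claim that
$$\|\theta_T-x_T\|\le\Lambda_T\sum_{t<T}\|\rho_t\|. \tag{5}$$
Put $\zeta_t=\theta_t-x_t$ and $h_t=\nabla L_S(\theta_t)-\nabla L_S(x_t)$. Let $H_t=h_th_t^\top/\langle h_t,\zeta_t\rangle$, with $H_t=0$ if $h_t=0$. Then $0\preceq H_t\preceq I$ and
$$\zeta_{t+1}=(I-P_tH_t)\zeta_t+P_t\rho_t.$$
Every orbit of the matrices $I-P_tH_t$ obeys (1), so their consecutive products have norm at most $\Lambda_T$. This gives (5).

**One schedule.** Replacing one example is a perturbation with $\|\rho_t\|\le2/n$. Stability and $\mathbb E\min L_S\le\min L$ give
$$\mathbb E\,\mathcal E(\theta_T)\le8\kappa/T+2T\Lambda_T/n.$$
This is at most $C/T$ when $n\ge T^2\Lambda_T$.

**A family.** Let $x_t$ be the run on $L$ with the same schedule, so that $\rho_t=(\nabla L-\nabla L_S)(x_t)$. Rounding all rates to multiples of $16^{-T}$ moves each $x_t$, $t\le T$, by at most $2^T16^{-T}$. All these points therefore have a sample-independent $8^{-T}$-net $\mathcal N$ with $\log|\mathcal N|\le CkT^2$.

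At a fixed point, $\|\nabla L-\nabla L_S\|$ has mean at most $n^{-1/2}$ and bounded differences $2/n$. Its expected maximum over $\mathcal N$ is thus at most $(1+\sqrt{2\log|\mathcal N|})/\sqrt n$. By (5),
$$\mathbb E\sup_{\mathcal S}\mathcal E(\theta_T)\le\frac{8\kappa}T+T\Lambda_T\Big(2\cdot8^{-T}+CT\sqrt{k/n}\Big).$$
Since $\Lambda_T\le2^T$, this is at most $C/T$ when $n\ge kT^6\Lambda_T^2$. ∎

### B Building a problem from trajectories

Let $z$ be uniform on $\{1,\dots,M\}$, where $M=1000n^2$. With probability at least $0.99$, the sample is a set $V$ of $n$ distinct points. For each such set, let $\sigma_V\in\mathbb R^M$ be its indicator divided by $\sqrt n$. Choose unit vectors $u_V\in\mathbb R^M$ so that, for $V\ne W$,
$$1-\langle\sigma_V,\sigma_W\rangle\ge1/n,\qquad|\langle u_V,u_W\rangle|\le1/4 .$$
The first inequality is automatic. Random sign vectors satisfy the second with positive probability, by Hoeffding's inequality and $2M^{2n}e^{-M/32}<1$.

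A *template* has a set of times containing $0$ and $\infty$, values $\phi_t\ge0$ with $\phi_\infty=0$, and vectors
$$\theta_V(t)=(b_t,\ \xi_t\sigma_V,\ \zeta_t\otimes u_V),\qquad G_V(t)=(g_t,\ \chi_t\sigma_V,\ h_t\otimes u_V).$$
The three parts lie in orthogonal subspaces. We call them the *common part*, the *signature* and the *signal*. Write $p_V(t)=\theta_V(t)-G_V(t)$. For positive numbers $a,\gamma,\bar\xi$, we require:

- **(i)** $\theta_V(0)=0$, $\ \|\theta_V(t)\|\le1/20$, $\ \|G_V(t)\|\le1/20$, and $\|\zeta_t-h_t\|\le2a$.
- **(ii)** $g_\infty=0$, $h_\infty=0$, $\chi_\infty=\gamma$ and $\|\zeta_\infty\|=a$. Also $0\le\xi_t\le\bar\xi$, $\ \gamma\le\bar\xi\le a/10$, and $\gamma\sqrt n\le a/10$.
- **(iii)** For all $t,t',V,W$,
$$\phi_{t'}-\phi_t-\langle G_V(t),\,p_W(t')-p_V(t)\rangle\ge0 .$$

**Lemma B.1.** *For every template there is a problem with $\nabla L_V(\theta_V(t))=G_V(t)-(0,\gamma\sigma_V,0)$ and*
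$$\mathcal E(\theta_V(t))\ge\phi_t-2\bar\xi^2\quad\text{for all }t,\qquad \mathcal E(\theta_V(t))\ge a^2/50\quad\text{whenever }\zeta_t=\zeta_\infty .$$

*Proof.* Let $U_W=(0,0,\zeta_\infty\otimes u_W)/a$, a unit vector. Define the affine functions
$$\alpha_{V,t}(p)=\phi_t+\langle G_V(t),p-p_V(t)\rangle,\qquad\pi_W(p)=\tfrac a4\big(\langle p,U_W\rangle-\tfrac a2\big),$$
and set
$$\Psi_z(p)=\max\Big\{\sup_{V,t}\alpha_{V,t}(p),\ \max_{W\not\ni z}\pi_W(p),\ \tfrac12\big(\|p\|-\tfrac14\big)\Big\}.$$
Let $\Phi_z(\theta)=\min_p\{\Psi_z(p)+\frac12\|\theta-p\|^2\}$ be its Moreau envelope, which is convex, 1-smooth and $\frac12$-Lipschitz. We use two standard facts:

- If $G\in\partial\Psi_z(p)$, then $\nabla\Phi_z(p+G)=G$.
- If $\Psi_z\ge\alpha$ for an affine $\alpha$ of slope $G$, then $\Phi_z\ge\alpha-\frac12\|G\|^2$.

Define $\ell(\theta;z)=\Phi_z(\theta)-\gamma\sqrt n\,\theta[z]$, where $\theta[z]$ is the $z$-th signature coordinate. This loss is convex, 1-smooth and 1-Lipschitz. For $\|\theta\|>1$ it is at least $\|\theta\|/2-1/4-\|\theta\|/200>1/5$. By (iii), $\alpha_{V,t}(p_V(\infty))\le0$, so (i) gives $\ell(0;z)\le\Psi_z(0)\le1/200$. We have therefore defined a problem.

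Let $z\in V$ and consider the point $p_V(t)$. By (iii), the supremum of the $\alpha$'s there equals $\phi_t\ge0$ and is attained by $\alpha_{V,t}$. If $W\not\ni z$, then $W\ne V$, so $\langle p_V(t),U_W\rangle\le a/2$ and $\pi_W\le0$. The norm term is negative. Hence $G_V(t)\in\partial\Psi_z(p_V(t))$, and averaging over $z\in V$ gives the gradient formula.

For every $z$ we have $\Phi_z(\theta_V(t))\ge\phi_t\ge0$. If $\zeta_t=\zeta_\infty$ and $z\notin V$, then the piece $\pi_V$ gives $\Phi_z(\theta_V(t))\ge a^2/8-a^2/32$. The event $z\notin V$ has probability at least $1/2$. The linear term has mean $-\gamma\xi_tn/M\ge-\bar\xi^2$.

It remains to bound $\min L$. Average the points $\theta_V(\infty)$ over four distinct sets $V$ to get $\bar\theta$, and average the points $p_V(\infty)$ likewise to get $\bar p$. Every $\alpha$ is nonpositive at $\bar p$, and $\langle\bar p,U_W\rangle\le7a/16$ for every $W$. So $\Psi_z(\bar p)\le0$ for all $z$, and $\min L\le L(\bar\theta)\le\gamma^2/2\le\bar\xi^2$. Both claims follow, since $3a^2/64-2\bar\xi^2\ge a^2/50$. ∎

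### C Theorem 3.1(b) (Lower bound)

*Proof.* The run first records the sample in the signature. It then reads the signature to seed a tiny signal, which the schedule amplifies. The common part is a clock that separates different times. We use times $0,1,2,\dots,\infty$. Put $t_0=\lceil2\kappa\rceil$ and $a=c_1T^{-3/2}$, where $c_1$ is a small constant depending on $\kappa$.

**Signal.** We may assume $\Lambda_T\ge1/c$, since otherwise no $n\ge1$ qualifies. Choose a schedule in $\mathcal S$ and a sequence (1) within $[0,T]$ that grows by a factor of at least $\Lambda_T/2$. Blocks of dimension two suffice (Appendix D).

Discard the steps before time $t_0+1$, which loses a factor of at most $2^{t_0+1}$. Stop the sequence where its norm is largest, and rescale. We obtain a sequence on a window $[s,T']$ with $t_0<s<T'\le T$ and
$$\|\zeta_t\|\le\|\zeta_{T'}\|=a,\qquad\|\zeta_s\|\le Ca/\Lambda_T .$$
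Extend it by $\zeta_t=0$ for $t<s$ and $\zeta_t=\zeta_{T'}$ for $t>T'$. Put $h_t=-P_t^{-1}(\zeta_{t+1}-\zeta_t)$ at all times. Then (1) holds at every step except $t=s-1$, where $\zeta_{s-1}=0$ and $\|h_{s-1}\|\le Ca/\Lambda_T\le a$.

**Signature.** Place it in block 1, and set $\gamma=a/(10t_0\sqrt n)$ and $\bar\xi=t_0\gamma$. Let $\chi_t=0$ for $t<t_0$ and $\chi_t=\gamma$ afterwards, and let
$$\xi_t=\gamma\sum_{j<\min(t,t_0)}\eta_j^1 .$$
Then $\chi_t(\xi_t-\chi_t)$ is zero before $t_0$ and at least $\gamma^2$ from $t_0$ on.

**Clock.** This is one coordinate in block 1. Set $b_0=0$ and
$$v_t=\frac{1/50-b_t}{2T},\qquad g_t=-v_t,\qquad b_{t+1}=b_t+\eta_t^1v_t,\qquad\phi_t=\frac{2T-1}2v_t^2 .$$
Thus $v_{t+1}=(1-\eta_t^1/(2T))v_t$ decreases to zero, and $v_t\ge1/(200T)$ for $t\le T$.

**Verification.** Conditions (i) and (ii) hold for small $c_1$. Since $b_t-g_t=1/50-(2T-1)v_t$, the clock and the values $\phi$ together contribute
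$$\frac{2T-1}2(v_t-v_{t'})^2$$
to the left side of (iii). There are three cases.

*Case 1: $t\ne t'$ and $\min(t,t')\le T$.* Here $|v_t-v_{t'}|\ge1/(400\kappa T^2)$, so the clock contributes at least $T^{-3}/(2(400\kappa)^2)$. The signal and signature contribute at least $-5a^2$. The sum is nonnegative for small $c_1$.

*Case 2: $t,t'>T$.* The signal has zero gradient. The signature is at rest and contributes $(1-\langle\sigma_V,\sigma_W\rangle)\gamma(\xi_\infty-\gamma)\ge0$.

*Case 3: $t=t'$.* The left side of (iii) equals
$$(1-\langle\sigma_V,\sigma_W\rangle)\,\chi_t(\xi_t-\chi_t)+(1-\langle u_V,u_W\rangle)\,\langle h_t,\zeta_t-h_t\rangle .$$
This vanishes if $V=W$, and it is nonnegative by (1) if $t\ne s-1$. In the remaining case it is at least
$$\frac{\gamma^2}n-\frac54\|h_{s-1}\|^2\ \ge\ a^2\Big(\frac1{100t_0^2n^2}-\frac C{\Lambda_T^2}\Big),$$
which is nonnegative when $n\le c\Lambda_T$.

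Lemma B.1 now gives a problem on which the iterates for the sample $V$ are exactly $\theta_V(t)$. For $t\le T$ we have $\phi_t\ge1/(80000T)\ge a^2$. For $t>T$ we have $\zeta_t=\zeta_\infty$. Every iterate therefore has excess risk at least $a^2/50$. ∎

### D Theorem 3.2 (Amplification is the distance to a global rate)

*Proof.* Describe a sequence by the Gram matrices of the pairs $(\zeta_t^b,h_t^b)$. The normalization $\|\zeta_s\|^2=1$ and the relations
$$\|\zeta_{t+1}^b\|^2=\|\zeta_t^b\|^2-2\eta_t^b\langle\zeta_t^b,h_t^b\rangle+(\eta_t^b)^2\|h_t^b\|^2$$
are linear in these matrices. Conversely, any positive semidefinite matrices satisfying them are realized in blocks of dimension two: given $\zeta_t^b$, choose $h_t^b$ with the prescribed norm and inner product, and continue.

The objective $\|\zeta_T\|^2$ and the inequalities in (1) are also linear in the Gram matrices. The choice $h_t=\zeta_t/2$ makes all those inequalities strict. Lagrange duality under Slater's condition gives
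$$A_{s,T}^2=\min_{\lambda\ge0}\ \sup_{\|\zeta_s\|=1,\ h}\Big[\|\zeta_T\|^2+2\sum_t\lambda_t\big(\langle\zeta_t,h_t\rangle-\|h_t\|^2\big)\Big],$$
where $h$ is now unconstrained.

We maximize backwards in time. Suppose the value from time $t+1$ on is $\sum_bw_{t+1}^b\|\zeta_{t+1}^b\|^2$, with all $w_{t+1}^b\ge1$. Dropping indices, step $t$ maximizes in each block
$$w\|\zeta\|^2+2(\lambda-\eta w)\langle\zeta,h\rangle-(2\lambda-\eta^2w)\|h\|^2 .$$
If $2\lambda>\eta^2w$, the maximum is $w_t^b\|\zeta\|^2$, with $w_t^b$ given by (2).

Otherwise the expression is unbounded for $\zeta\ne0$. This includes the case of equality, because then $\lambda-\eta w=\eta w(\eta/2-1)\ne0$. A nonzero $\zeta_t^b$ is reachable by taking all earlier $h$ equal to zero, so such a $\lambda$ has infinite dual value. For every other $\lambda$, the value is $\max_bw_s^b$. ∎

### E Theorem 3.3 (Trends and jitter)

*Proof.* We use one observation twice. Resetting $y_t$ to $\log\eta_t$ removes the squared term at time $t$, and increases the variation by at most $2|\log\eta_t-y_t|_\circ$.

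**Lower bound.** Take an optimal factorization (3) on $[0,T]$. Put $y_t=\log r_{t+1}$, $e_t=\log x_t$ and $B=2\log A_{0,T}$. Then $|\log\eta_t-y_t|_\circ=|e_t|_\circ$. Each $\log r^b$ is nondecreasing with total increase at most $B$, so $\sum_t|y_t-y_{t-1}|_\circ\le kB$.

By (3) and the concavity of the logarithm,
$$\log\frac{r_{t+1}^b}{r_t^b}\ge\log\Big(1+\frac{\cosh e_t^b-1}\kappa\Big)\ge\frac{\log\cosh e_t^b}\kappa\ge\frac{\min\{|e_t^b|,|e_t^b|^2\}}{3\kappa}.$$
Since $|e_t|_\circ\le2\max_b|e_t^b|$, we get $\sum_t\min\{|e_t|_\circ,|e_t|_\circ^2\}\le12\kappa kB$. Reset $y_t$ wherever $|e_t|_\circ>1$. This yields
$$J_T\le kB+24\kappa kB\le50\kappa k\log\Lambda_T.$$

**Upper bound.** Take any $y$, with cost $J$. After resetting, we may assume that $e_t=\log\eta_t-y_t$ satisfies $|e_t|_\circ\le1$ and that the cost is at most $2J$. Add a scalar to each $y_t$ so that $\min_be_t^b=0$.

Let $W_t$ multiply block $b$ by $\exp(-y_t^b)$, and write $\|\zeta\|_W^2=\langle\zeta,W\zeta\rangle$. Then $I\preceq W_t\preceq\mathrm e\kappa I$, and $W_tP_t=I+D_t$ with $\|D_t\|\le2|e_t|_\circ$. By (1),
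$$\begin{aligned}\|\zeta_{t+1}\|_{W_t}^2-\|\zeta_t\|_{W_t}^2&=-2\langle\zeta_t,(I+D_t)h_t\rangle+\langle P_th_t,(I+D_t)h_t\rangle\\&\le-\|h_t\|^2+3\|D_t\|\,\|\zeta_t\|\,\|h_t\|\\&\le9|e_t|_\circ^2\,\|\zeta_t\|_{W_t}^2 .\end{aligned}$$
Changing from $W_t$ to $W_{t+1}$ multiplies a squared norm by at most $\exp(|y_{t+1}-y_t|_\circ+y_t^1-y_{t+1}^1)$. The terms $y_t^1-y_{t+1}^1$ telescope to at most $\log(\mathrm e\kappa)$. Hence $\Lambda_T^2\le(\mathrm e\kappa)^2\exp(18J)$.

If all rates are nondecreasing, take $e_t=0$. Then $W_t=P_t^{-1}$ is nonincreasing, so the weighted norm never grows and $\Lambda_T^2\le\kappa$. ∎

### F Theorem 4.2 (How fast one must move to SGD)

*Proof.* By (4), every member of $\mathcal S$ has $J_T\le E_T$. Theorems 3.3 and 3.1(a) give the upper bound.

For the exponential lower bound, let the first two rates alternate between $(1,e^{-\delta_t})$ and $(e^{-\delta_t},1)$, and set the others to $1$. The schedule formed by the first two blocks has $\Delta_t=\delta_{t-1}+\delta_t$, so its energy is at least $cE_T$. Theorem 3.3 with two blocks gives $\log\Lambda_T\ge cE_T$, and Theorem 3.1(b) applies.

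For the last claim, assume that $k$ is even, leaving one block empty if necessary. Let $k\ge250n$, use one-dimensional blocks, and let $z$ be uniform on $\{1,\dots,2n\}$.

For each subset $V$ of this domain, choose $u_V\in\{\pm k^{-1/2}\}^k$ orthogonal to $o=k^{-1/2}(1,\dots,1)$, with $|\langle u_V,u_W\rangle|\le1/4$ for $V\ne W$. To do so, draw $k/2$ random signs and append their negatives. The failure probability is at most $2\cdot16^ne^{-k/64}<1$. Put $a=(1-e^{-\delta_0})/16$ and
$$K_z=\{\theta:\ \|\theta\|\le\tfrac12,\ \ \langle\theta,u_W\rangle\le\tfrac a2\text{ for all }W\not\ni z\}.$$
Let $H(x)=x^2/2$ for $x\le1$ and $H(x)=x-1/2$ otherwise. Define
$$\ell(\theta;z)=\tfrac12H\big(|\langle o,\theta\rangle-\tfrac14|\big)+\tfrac12H\big(\operatorname{dist}(\theta,K_z)\big).$$
Each term is half the Moreau envelope of the distance to a convex set. The loss equals $1/64$ at the origin and exceeds $1/16$ outside the unit ball, so this is a problem. Also $L(o/4)=0$.

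Let $V$ be the set of observed examples. At step $0$, use rate $1$ where $u_V$ is positive and $e^{-\delta_0}$ elsewhere. Afterwards use rate $1$ everywhere. By induction, $\theta_t=\alpha_to+au_V$ with $0\le\alpha_t\le1/4$ for $t\ge1$, because all such points lie in $K_z$ for $z\in V$.

For $z\notin V$, the distance from these points to $K_z$ is at least $a/2$. Every iterate, including $\theta_0$, thus has excess risk at least $a^2/32\ge c\delta_0^2$. ∎

### G Theorem 5.1 (Splitting AdaSGD's rate in two)

*Proof.* We build a template in continuous time whose path is the small-step limit of two-block AdaSGD. Throughout, $n$ is large. Fix $\delta\in(0,1/4]$ with $(1+\delta)/(1-\delta)<\kappa$.

The two blocks are copies of one space. We write each pair of matching coordinates as $(X,Y)$, in the basis $(1,1)/\sqrt2$, $(1,-1)/\sqrt2$. Multiplying the blocks by $1+\delta\omega$ and $1-\delta\omega$ acts on each pair as
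$$Q=\begin{pmatrix}1&\delta\omega\\\delta\omega&1\end{pmatrix}.$$

**Step 1: signature and signal.** For a small constant $a_*$, set
$$q=\frac{8+\delta^2}{8-\delta^2},\qquad K=\Big\lceil\frac{4\log n}{\log q}\Big\rceil,\qquad D=100K,\qquad\gamma=\frac1n .$$
For $0\le j\le K$, set
$$a_j=a_*q^{j-K},\qquad\zeta^j=a_j\big(1,(-1)^j\delta/4\big),\qquad D_j=D\big(1+Kq^{(j-K)/2}\big).$$
Let $\zeta^{-1}=0$ and $a=\|\zeta^K\|$. Starting from $\omega=0$, $\xi=0$ and $\zeta=0$, run the following phases in order.

- *Writing, of length $D$.* The signature, placed in the $X$ coordinates, has $\chi_t=\gamma t/D$ and $\xi_t'=\gamma-\chi_t$. Afterwards $\chi=\gamma$ and $\xi=\bar\xi=\gamma D/2$.
- *Phase $j=0,\dots,K$, of length $D_j$.* In the first half, $\omega$ moves linearly to $-(-1)^j$, except that it stays $0$ when $j=0$. In the second half, $\zeta$ moves along the segment from $\zeta^{j-1}$ to $\zeta^j$. Its speed rises linearly from zero and falls symmetrically back to zero.
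- *Ending, of length $D$.* The value $\omega$ returns linearly to $0$, where it stays.

The total length $T$ lies between $DK$ and $CDK$, so it is of order $\log^2n$. We have $\int|\omega'|=2K$ and $|\omega'|\le4/D$. Put $h=-Q\zeta'$.

**Step 2: the common part.** It consists of two pairs. The first is a mirror image $\bar\zeta=(\zeta_X,-\zeta_Y)$, with gradient $\bar h=-Q\bar\zeta'$. Write
$$\tilde g=(\chi,h,\bar h),\qquad \tilde p=(\xi-\chi,\ \zeta-h,\ \bar\zeta-\bar h),\qquad v_0=\frac1{100T}.$$
The matrix $Q$ is constant while $\zeta$ moves. Therefore
$$\int\|\tilde g'\|+\sup\|\tilde g\|+\sup\|\tilde p'\|+D\sup\|\tilde g'\|\le C\Big(\gamma+\sum_j\frac{a_j}{D_j}\Big)\le\frac{Ca_*}T\le\frac{v_0}{100}, \tag{6}$$
provided $a_*$ is small.

The second pair is a clock that starts at the origin, with velocity $(v,0)$ and gradient $-Q(v,0)=-v(1,\delta\omega)$. Here $v(0)=v_0$ and
$$v'=-\|\tilde g'\|-\frac{v_0|\omega'|}{10K}\ \text{ on }[0,T],\qquad v'=-\frac vT\ \text{ afterwards.}$$
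On $[0,T]$ we have $0.79v_0\le v\le v_0$ and $|v'|\le v_0/D$. The clock travels at most $2v_0T=1/50$, and conditions (i) and (ii) follow. By construction,
$$G_V-(0,\gamma\sigma_V,0)=-Q\theta_V'. \tag{7}$$

Define $\phi_t=-\int_t^\infty\langle G_V,p_V'\rangle$, which does not depend on $V$. By (7),
$$\phi_t=\int_t^\infty\langle\theta_V',Q\theta_V'\rangle-\gamma(\bar\xi-\xi_t)+\tfrac12\big(\gamma^2-\|G_V(t)\|^2\big).$$
For $t\ge T$ this equals $(T-1)v(t)^2/2\ge0$. For $t\le T$ it is at least $v_0^2T/4-\gamma\bar\xi-2v_0^2\ge c/T$.

**Step 3: condition (iii).** Its left side is the sum of
$$\int_t^{t'}\!\!\int_t^r\langle G_V'(s),p_V'(r)\rangle\,ds\,dr \tag{8}$$
and
$$(1-\langle\sigma_V,\sigma_W\rangle)\,\chi_t(\xi_{t'}-\chi_{t'})+(1-\langle u_V,u_W\rangle)\,\langle h_t,\zeta_{t'}-h_{t'}\rangle . \tag{9}$$

We first show that the integrand of (8) is nonnegative almost everywhere. This makes (8) nonnegative for either order of $t$ and $t'$. The clock's $X$ coordinate contributes $|v'(s)|\,(v(r)-|v'(r)|)$. For $r>T$ this is nonnegative and is the only contribution. For $r\le T$ it is at least $|v'(s)|v_0/2$, and the other contributions are smaller:

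- In the clock's $Y$ coordinate, the two factors have sizes $\delta|(\omega v)'(s)|\le3K|v'(s)|$ and $\delta|(\omega v)'(r)|\le2v_0/D$.
- The remaining coordinates contribute at least $-|v'(s)|v_0/100$, by (6) and $\|\tilde g'\|\le|v'|$.

Since $1/2-6K/D-1/100>0$, the integrand is nonnegative.

We turn to (9), which vanishes for $V=W$. For $j\ge1$, the choice of $q$ gives
$$\zeta^j-\zeta^{j-1}=\frac{\delta(a_{j-1}+a_j)}4\big(\delta/2,\ (-1)^j\big).$$
During that move $\omega=-(-1)^j$, so $h$ is a nonnegative multiple of
$$\big(\delta/2,\ -(-1)^j(1-\delta^2/2)\big).$$
After phase $0$, $\zeta$ lies in the cone $|Y|\le\delta X/4$ and $\|h\|\le C\|\zeta\|/D$. So $\zeta-h$ lies in the cone $|Y|\le\delta X/2$. It follows that $\langle h_t,\zeta_{t'}-h_{t'}\rangle\ge0$ when both times come after phase $0$. This inner product is zero when either time is in the writing phase. The first term of (9) is always nonnegative.

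In the remaining case, both times follow the writing phase and one of them is in phase $0$. Then (9) is at least $\gamma^2/n-Ca_0\ge n^{-3}-Cn^{-4}>0$.

Lemma B.1 now gives a problem with $\nabla L_V(\theta_V(t))=-Q\theta_V'(t)$. The path has excess risk at least $c/\log^2n$ at all times, and at least $a^2/50$ after time $T$. It converges to a point of zero gradient, which minimizes $L_V$.

**Step 4: AdaSGD follows the path.** The squared speeds of the two blocks differ by twice the inner product of the $X$ and $Y$ velocities. The clock and the signature contribute zero to this product, and the mirror image cancels the signal. So both blocks have the same speed, which is at least $v/\sqrt2$. Parametrized by the arc length of either block, the path solves
$$\dot\theta^b=-\nabla_bL_V/\|\nabla_bL_V\|,\qquad b=1,2. \tag{10}$$
Along it, the ratio of the two gradient norms is $(1+\delta\omega)/(1-\delta\omega)$.

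Fix a finite time beyond $T$ at which the training suboptimality is below $\varepsilon/2$. Up to that time, the field (10) is Lipschitz in a neighborhood of the path. The constants in $O(\cdot)$ below may depend on the problem, on $\varepsilon$ and on $\beta_1,\beta_2$.

The Cauchy–Schwarz inequality gives
$$\|m_t\|^2\le\frac{\nu_t}{(1-\beta_2)(1-\beta_1^2/\beta_2)},$$
so every step has length $O(\eta)$. By smoothness, gradients $j$ steps apart differ by $O(j\eta)$. Hence, in each block and uniformly in $t$,
$$m_t=\frac{1-\beta_1^t}{1-\beta_1}\nabla_bL_V(\theta_t)+O(\eta),\qquad\sqrt{\frac{\nu_t}{1-\beta_2^t}}=\|\nabla_bL_V(\theta_t)\|+O(\eta).$$
Near the path, each update is therefore an Euler step for (10) with error $O(\eta^2)$. Its length is $\Theta(\eta)$ and is the same in both blocks.

By the discrete Gronwall inequality, the iterates converge uniformly to this part of the path as $\eta\to0$. Both rates are $O(\eta)$, and their ratio converges to $(1-\delta\omega)/(1+\delta\omega)$. There are finitely many sets $V$, so one threshold for $\eta$ serves all of them. This proves items 1–3.

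With one block, the same Euler argument shows that AdaSGD follows the gradient flow of $L_S$ on any finite interval. (The gradient along that flow cannot vanish in finite time unless it vanishes initially.) At flow time $\tau$, the training suboptimality is at most $1/(2\tau)$, and replacing one example moves the flow by at most $2\tau/n$. Taking $\tau=\sqrt n$ gives expected excess risk at most $2.5/\sqrt n$, which proves the last claim. ∎
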